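\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tok}{\omega^{\mathrm{tok}}}
\newcommand{\cont}{\omega^{\mathrm{cont}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{On the Loop Complexity of Looped Transformers:\\
Length-Free Approximation Rates and Their Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Looped Transformer of fixed size can approximate any continuous permutation-equivariant function in $L^p$, and Xu and Sato bounded its error by the token and contextual moduli of continuity of the target. Their bound needs a number of loops exponential in $Nd$, where $N$ is the sequence length and $d$ is the token dimension. We determine the required number of loops up to a polynomial, simultaneously in the maximal length, the dimension, the accuracy and the two moduli. It is given by a count of low-frequency symmetric modes. For Lipschitz targets, $(2d+1)^{O(1/\eps^2)}$ loops give error $\eps$ per output entry, whatever the length. For fixed $d$, the optimal error of $r$ loops over all lengths is of order $(\log r)^{-1/2-1/d}$. The lower bound comes from a dimension-free estimate for the metric entropy of symmetric Lipschitz functions. It holds for softmax attention with arbitrary real weights, with timestep modulation, and with untied layers.
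\end{abstract}

\section{Introduction}
Transformers are applied to long sequences of high-dimensional tokens. Their approximation theory for general continuous targets usually treats the length $N$ and the dimension $d$ as constants. The standard proof divides $[0,1]^{d\times N}$ into small cubes, identifies the cube containing the input, and looks up a stored value~\cite{yun}. Its cost is exponential in $Nd$.

Looped Transformers apply one block repeatedly~\cite{dehghani,giannou}, so this cost is paid in loops. Xu and Sato~\cite{xusato} proved their first approximation rate. They separated the sensitivity of an output to its own token from its sensitivity to the context, and introduced a modulus of continuity for each. When both moduli are Lipschitz, their theorem uses about $(\sqrt{Nd}/\eps)^{(N+1)d+1}$ loops for error $\eps$ per entry. They attributed the dependence on the two moduli to weight tying, and proposed timestep modulation as a remedy.

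This leaves two questions. Is the exponential cost in $Nd$ real? And how much of the cost can modulation remove? We answer both in their setting. Our contributions are the following.
\begin{itemize}
\item We prove an $L^p$ approximation theorem whose number of loops is bounded independently of $N$. For Lipschitz targets and fixed accuracy it is polynomial in $d$.
\item We prove a lower bound that matches it up to a polynomial, with absolute constants. The bound also covers modulated and untied Transformers. For fixed $d$ and over all lengths, these improve the error by at most a constant factor.
\end{itemize}

\section{Background}
We fix the models and then compare our question with earlier work.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\N_0=\{0,1,\dots\}$. The map $\clip_\Lambda$ is the nearest-point projection onto $\{|v|\le\Lambda\}$. Norms $\|\cdot\|_p$ and inner products of scalar functions refer to the uniform probability measure. The letters $c,C$ denote positive absolute constants that may change between lines, and subscripts show any dependence. For $f:[0,1]^{d\times N}\to\R^{d\times N}$ we use the error per entry
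\[
\|f\|_{\bar L^p}=\Big(\frac1{Nd}\sum_{i,j}\int|f(X)_{i,j}|^p\,dX\Big)^{1/p}.
\]
This is the norm of~\cite{xusato} divided by $(Nd)^{1/p}$, the factor that multiplies the two moduli in their bound.

\subsection{Transformer Architecture}
A block on $\R^{m\times N}$ is $\mathrm{TF}=(\mathrm{id}+\mathrm{FF})\circ(\mathrm{id}+\mathrm{Attn})$, where
\[
\mathrm{Attn}(X)=\sum_{i=1}^hW_O^iW_V^iX\operatorname{softmax}\big[(W_K^iX)^\top W_Q^iX\big],
\qquad
\mathrm{FF}(x)=W_2\relu(W_1x+b_1)+b_2 .
\]
There are $h$ heads of size $s$. The softmax acts on columns, and $\mathrm{FF}$ has width $q$ and acts on each token. As in the analysis of~\cite{xusato}, there is no normalization layer.

\subsection{Looped Transformer}
A Looped Transformer is $\mathcal L_2\circ\mathrm{TF}^{\circ r}\circ\mathcal L_1$, with token-wise affine maps $\mathcal L_1,\mathcal L_2$. An \emph{untied} Transformer has $r$ separately chosen blocks, and we also allow it additive positional encodings. A \emph{timestep-modulated} Transformer rescales the sublayers of a shared block by gains that depend on the loop index. The gains can be absorbed into the weights, so such a model is an untied Transformer, however the gains are generated.

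\subsection{Theoretical Analysis on Expressive Power}
Table~\ref{tab} lists the closest settings.

\begin{table}[ht]
\centering\small
\caption{Related approximation results.}\label{tab}
\begin{tabular}{lllll}
\toprule
Paper&Model&Target&Dependence on input size&Lower bound\\
\midrule
\cite{xusato}&Looped Transformer&moduli of continuity&exponential in $Nd$&none\\
\cite{liang}&looped ReLU network&Lipschitz&dimension fixed&that architecture\\
\cite{furuya}&Transformer&continuous on measures&length-free, no rate&none\\
\cite{hsu}&random features&Lipschitz, no symmetry&explicit&random features\\
This paper&Looped Transformer&moduli of continuity&explicit, length-free&metric entropy\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Rates at fixed input size.}
Zhang, Lu and Zhao~\cite{zhang} obtained the rate $r^{-1/D}$ for iterated ReLU networks on $[0,1]^D$. Liang and Chen~\cite{liang} determined the sharp trade-off between stored modules and calls for fixed $D$. He et al.~\cite{he} gave upper and lower bounds for untied Transformers on H\"older classes. These results concern vanishing error at a fixed input size.

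\paragraph{Length-free approximation.}
Furuya, de Hoop and Peyr\'e~\cite{furuya} approximate continuous functions of the empirical measure of the tokens, uniformly over lengths. Our targets are much less regular in that sense. Contextual Lipschitz constant $1$ allows Wasserstein-$2$ Lipschitz constant $\sqrt{N-1}$, and uniform approximation of such targets takes exponentially many loops in $N$ (Proposition~\ref{prop:sup}). Resolving the empirical measure to a fixed accuracy therefore cannot give our theorem.

\paragraph{Spectral counting.}
The closest precedent is Hsu et al.~\cite{hsu}. They showed that a lattice-point count governs, up to a polynomial, the number of random features needed for Lipschitz functions in $L^2$. Counts of symmetric modes appear in~\cite{weimar,bietti,bachmayr}. Lipschitz operators on Gaussian spaces are studied through linear sampling in~\cite{adcock} and through entropy in~\cite{lanthaler}. Spectral truncation in $L^2$ is thus a known idea. What we add is an $L^p$ version that a fixed block evaluates in a length-free number of loops, and a matching entropy bound for symmetric Lipschitz functions that also constrains nonlinear models.

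\section{Approximation Rate Analysis}
We recall the moduli, define the quantity that measures their cost, and state the upper bound.

\subsection{Preliminaries}
Throughout, $N\ge2$. Let $\mathcal F_{\mathrm{PE}}$ be the set of continuous $f:[0,1]^{d\times N}\to\R^{d\times N}$ that commute with permutations of the columns.

\begin{definition}[\cite{xusato}]
The \emph{token modulus} $\tok_f(\delta)$ is the supremum of $|f(X)_{i,j}-f(X')_{i,j}|$ over all $i,j$ and all $X,X'$ with $|X-X'|\le\delta$ that agree outside column $j$. The \emph{contextual modulus} $\cont_f(\delta)$ is the same supremum over pairs that agree in column $j$.
\end{definition}

We measure one output entry at a time, so these moduli are at most those of~\cite{xusato}. A typical target with Lipschitz moduli, uniformly in $N$, is
\[
f(X)_{:,j}=g\Big(x_j,\ N^{-1/2}\textstyle\sum_{j'}(x_{j'}-\tfrac12\mathbf 1)\Big)
\]
with $g$ Lipschitz. Its dependence on the context does not fade as $N$ grows.

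\subsection{Definition of the Mode Count}
\begin{definition}
A \emph{mode} is a vector $k\in\N_0^d$, and its \emph{energy} is $|k|^2$. Let $M_{d,n}(b)$ be the number of multisets of $n$ modes with total energy at most $b^2$. For $a,b\ge1$, the \emph{mode count} is
\[
K=K_{d,N}(a,b)=M_{d,1}(a)\,M_{d,N-1}(b).
\]
\end{definition}

Such a multiset has at most $b^2$ nonzero elements. Hence $K$ stops growing once $N-1\ge b^2$. Appendix~\ref{app:count} proves the following estimates.

\begin{proposition}\label{prop:count}
For all $d,n\ge1$ and $b\ge1$,
\[
\binom d{\lfloor b^2\rfloor}\le M_{d,n}(b)\le(2d+1)^{b^2},
\qquad
\log M_{d,n}(b)\asymp_d n\log\Big(1+\frac{b^{2d/(d+2)}}n\Big).
\]
\end{proposition}

\subsection{Main Result}
\begin{theorem}\label{thm:upper}
Let $1\le p<\infty$, $f\in\mathcal F_{\mathrm{PE}}$ and $a,b\ge1$. There is a Looped Transformer with one head of size one, $m,q\le Cd$, and $r\le(pK_{d,N}(a,b))^C$ loops such that
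\[
\big\|\mathcal L_2\circ\mathrm{TF}^{\circ r}\circ\mathcal L_1-f\big\|_{\bar L^p}
\le C_p\big(\tok_f(1/a)+\cont_f(1/b)\big).
\]
\end{theorem}

Three features of the theorem are worth noting.
\begin{itemize}
\item No factor $\sqrt d$ or $\sqrt{Nd}$ appears inside the moduli, and no third modulus is needed.
\item If both moduli are at most $\delta\mapsto\delta$, then $(2d+1)^{C_p/\eps^2}$ loops give error $\eps\le1$ at every length.
\item For fixed $d$, the same targets need only $\exp(C_{d,p}\,\eps^{-2d/(d+2)})$ loops. The exponent of $1/\eps$ is below $2$ in every dimension. A table indexed by token histograms of mesh $\eps$ would have exponent $d$.
\end{itemize}

The effect does not rely on the tokens being exactly uniform.

\begin{proposition}\label{prop:density}
Let the tokens be independent with a common density $\rho$ satisfying $1/\kappa\le\rho\le\kappa$. For $p=2$ and the error measured under this law, Theorem~\ref{thm:upper} holds with $C\kappa$ in place of $C_p$ and with $r\le(\kappa K\log 2N)^C$.
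\end{proposition}

\subsection{Proof Sketch}
The network never identifies its input sequence. Appendix~\ref{app:upper} gives the full proof.

\paragraph{Step 1. Spectral approximation.}
After rescaling the token by $a$ and the context by $b$, each output is close to a Lipschitz function. We split that function into pieces with the heat semigroup, truncate each piece to at most $K$ symmetric modes, and clip it. Clipping turns the $L^2$ truncation estimate into a dimension-free $L^p$ estimate.

\paragraph{Step 2. Contextual statistics.}
The retained modes are polynomials in at most $K$ fluctuations $N^{-1/2}\sum_j(\phi(x_j)-\E\phi)$. A recursion evaluates them with $K^{O(1)}$ operations. We center each feature after rounding it, so the required precision does not grow with $N$.

\paragraph{Step 3. A single block.}
One bias stores a straight-line program. Each loop executes one instruction, and the attention head supplies averages over the tokens.

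\section{From Upper to Lower Bounds: The Reach of Timestep Encoding}
We now show that the mode count is a property of the targets, which untying the weights cannot avoid.

\subsection{Motivation}
A space spanned by $K$ modes has dimension $K$, but this alone gives no lower bound for our class. A symmetrized mode can be concentrated on rare contexts, and its Lipschitz constant can far exceed its average slope. We need targets that obey the moduli at \emph{every} input and still differ on a constant fraction of inputs.

We start from products $\prod_j e^{\mathrm iH(y_j)}$ over the context tokens $y_j$, which are symmetric and have modulus one. Choosing the frequencies of $H$ from an error-correcting code places a constant part of each product on its own set of Fourier coefficients. Random sums of these products stay far apart after clipping and smoothing, and those two operations make them Lipschitz.

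\subsection{Optimality of the Rate}
For concave nondecreasing $\omega_1,\omega_2:[0,\infty)\to[0,\infty)$, let $\mathcal F_{d,N}(\omega_1,\omega_2)$ consist of all $f\in\mathcal F_{\mathrm{PE}}$ with $\tok_f\le\omega_1$ and $\cont_f\le\omega_2$. The proofs of this section are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $a,b\ge1$, $K=K_{d,N}(a,b)$ and $\eps=\min\{\omega_1(1/a),\omega_2(1/b)\}>0$.
\begin{enumerate}
\item The class $\mathcal F_{d,N}(\omega_1,\omega_2)$ contains a set $\mathcal N$ of functions with entries in $[-\eps/2,\eps/2]$ and pairwise $\bar L^1$ distances at least $c\eps$, such that $\log(2|\mathcal N|)\ge cK^c$.
\item Suppose that untied Transformers with $r$ blocks, $d,m,h,s,q\le w$, and arbitrary real weights approximate every member of $\mathcal F_{d,N}(\omega_1,\omega_2)$ within $c\eps$ in $\bar L^1$. Then $(rwN)^C\ge K$.
\item If they do so at every length from $2$ to $N$, then $(2rw)^C\ge K$.
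\end{enumerate}
\end{theorem}

When $\omega_1(1/a)=\omega_2(1/b)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} have the same $K$ and the same order of error. To make the consequences explicit, let $r^*(d,N,\eps)$ be the least $r$ with the following property: at every length up to $N$, every target whose two moduli are at most $\delta\mapsto\delta$ is approximated within $\eps$ in $\bar L^p$ using at most $r$ loops of a block of the size in Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor}
Fix $1\le p<\infty$.
\begin{enumerate}
\item For fixed $d$ and small $\eps$, uniformly in $N$,
\[
\log r^*\asymp_{d,p}N\log\big(1+\eps^{-2d/(d+2)}/N\big).
\]
\item For small $\eps$ and $d\ge\eps^{-4}$, uniformly in $N$, we have $\log r^*\asymp_p\eps^{-2}\log d$.
\item For fixed $d$ and large $r$, the optimal worst-case error on $\mathcal F_{d,N}(\omega,\omega)$ has supremum over $N$ of order $\omega\big((\log r)^{-1/2-1/d}\big)$.
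\end{enumerate}
All three statements also hold for timestep-modulated and untied Transformers with blocks of the same size.
\end{corollary}

Finally, the restriction to finite $p$ is necessary.

\begin{proposition}\label{prop:sup}
Let $d\ge2$. If the Transformers in Theorem~\ref{thm:lower} approximate every target with $\tok_f=0$ and $\cont_f(\delta)\le\delta$ with uniform error below $1/6$, then $(rwN)^C\ge e^{(N-1)/8}$.
\end{proposition}

\section{Conclusion}
The token and contextual moduli determine the $L^p$ loop complexity through one count of symmetric modes. This count is bounded in the length, and for Lipschitz targets it is polynomial in the dimension at fixed accuracy.

The results have limits. The bounds match only up to a polynomial, so they leave room for polynomial savings from modulation, like those that untying gives in~\cite{liang}. The weights have high precision and may depend on $N$, and the tokens are independent. At a single very large length, the lower bound on $r$ weakens, because the available capacity bounds for attention grow with the length. Dependent tokens and the exact power of $K$ remain open.

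\begin{thebibliography}{99}\small
\bibitem{adcock} B. Adcock, M. Griebel, G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
\bibitem{ab} M. Anthony, P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{bachmayr} M. Bachmayr, G. Dusson, C. Ortner, J. Thomas. Polynomial approximation of symmetric functions. \emph{Math. Comp.}, 2024.
\bibitem{bietti} A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. NeurIPS, 2021.
\bibitem{dehghani} M. Dehghani et al. Universal Transformers. ICLR, 2019.
\bibitem{dynkin} E. Dynkin, A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.}, 1983.
\bibitem{furuya} T. Furuya, M. de Hoop, G. Peyr\'e. Transformers are universal in-context learners. arXiv:2408.01367.
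\bibitem{giannou} A. Giannou et al. Looped Transformers as programmable computers. ICML, 2023.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 1995.
\bibitem{he} X. He, Y. Jiao, X. Lu, J. Z. Yang. Approximation error upper and lower bounds for H\"older class with Transformers. arXiv:2605.07463.
\bibitem{hsu} D. Hsu, C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. COLT, 2021.
\bibitem{km} M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{lanthaler} S. Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.
\bibitem{ledoux} M. Ledoux. A simple analytic proof of an inequality by P. Buser. \emph{Proc. Amer. Math. Soc.}, 1994.
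\bibitem{liang} E. Liang, M. Chen. How much can loops replace parameters? Sharp parameter--computation frontiers for looped neural networks. arXiv:2612.29078.
\bibitem{milman} E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.}, 2009.
\bibitem{ss} H. Siegelmann, E. Sontag. Analog computation via neural networks. \emph{Theoret. Comput. Sci.}, 1994.
\bibitem{weimar} M. Weimar. The complexity of linear tensor product problems in (anti)symmetric Hilbert spaces. \emph{J. Approx. Theory}, 2012.
\bibitem{xusato} K. Xu, I. Sato. On expressive power of Looped Transformers: theoretical analysis and enhancement via timestep encoding. ICML, 2025. arXiv:2410.01405.
\bibitem{yun} C. Yun, S. Bhojanapalli, A. Rawat, S. Reddi, S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.
\bibitem{zhang} S. Zhang, J. Lu, H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. ICML, 2023.
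\end{thebibliography}

\appendix

\section{Proofs for Theorem~\ref{thm:upper}}\label{app:upper}
We may assume $p\ge2$. Put $n=N-1$, $R=\max\{a,b\}$ and $\eps=\tok_f(1/a)+\cont_f(1/b)$. If $\eps=0$, then $f$ is constant, so assume $\eps>0$. Note that $d,R\le K$ and $K\ge4$. We write $\mathrm{poly}$ for any quantity bounded by $(pK)^C$.

By equivariance it suffices to treat the first column. Fix an output coordinate and write it as $F(x,Y)$, where $x$ is the token and $Y=(y_1,\dots,y_n)$ is its context. The function $F$ is symmetric in the $y_j$.

\subsection{Step 1. Spectral Approximation}
Use the coordinates $z=(ax,bY)$. Subdividing a segment gives $\omega(\lambda\delta)\le(1+\lambda)\omega(\delta)$ for both moduli. Hence $|F(z)-F(z')|\le\eps(1+|z-z'|)$. The function
\[
G(z)=\min_{z'}\big(F(z')/\eps+|z-z'|\big)
\]
is therefore $1$-Lipschitz, symmetric in the $y_j$, and within $1$ of $F/\eps$.

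Extend $G$ by reflection to a $1$-Lipschitz function on the torus with periods $2a$ and $2b$. Let $P_tG(z)=\E\,G(z+\sqrt{2t}\,\xi)$, where $\xi$ is standard Gaussian. Let $\phi_k(x)$ be $\prod_i\cos(\pi k_ix_i)$, normalized in $L^2([0,1]^d)$. The products $\phi_{k_0}(x)\prod_j\phi_{k_j}(y_j)$ form an orthonormal basis, and $P_t$ multiplies each of them by $e^{-\pi^2t\mu}$, where
\[
\mu=|k_0|^2/a^2+\textstyle\sum_{j\ge1}|k_j|^2/b^2 .
\]
Let $\Pi$ be the projection onto the products with $\mu\le1$. The coefficients of $G$ satisfy $\pi^2\sum\mu\,\widehat G^2=\|\nabla G\|_2^2\le1$, and every nonzero $\mu$ is at least $R^{-2}$. Thus
\begin{equation}\label{eq:l2}
\|G-\Pi G\|_2\le1,\qquad\|G-\E G\|_2\le R .
\end{equation}

\begin{lemma}\label{lem:lp}
Let $D_j=P_{2^j}G-P_{2^{j+1}}G$ for $j\ge0$, and let $T=\lceil4\log_2R\rceil+1$. Then
\[
\widetilde G=\sum_{j<T}\clip_{4^j}(\Pi D_j)\quad\text{satisfies}\quad\|G-\E G-\widetilde G\|_p\le C_p .
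\]
\end{lemma}
\begin{proof}
Let $z$ be uniform on the torus and let $\xi,\xi'$ be independent standard Gaussians. The pairs $(z,z+\sqrt{2t}\,\xi)$ and $(z+\sqrt t\,\xi,z+\sqrt t\,\xi')$ have the same law. Jensen's inequality, followed by Gaussian concentration conditionally on $z$, gives
\[
\|G-P_tG\|_{2p}\le\big(\E|G(z+\sqrt t\,\xi)-G(z+\sqrt t\,\xi')|^{2p}\big)^{1/(2p)}\le C\sqrt{pt}.
\]
Together with \eqref{eq:l2}, this yields
\[
\|D_j\|_{2p}\le C\sqrt{p2^j},\qquad\|D_j\|_2\le Re^{-2^j/R^2},\qquad\|D_j-\Pi D_j\|_2\le e^{-2^j}.
\]
Now write $G-\E G=(G-P_1G)+\sum_{j\ge0}D_j$. The first term has $L^p$ norm at most $C\sqrt p$.

For $j\ge T$ we have $R\le2^{j/4}$. Interpolation between $L^2$ and $L^{2p}$, with weight $1/(p-1)$ on $L^2$, gives $\|D_j\|_p\le C\sqrt{p2^j}\,e^{-2^{j/2}/p}$.

For $j<T$, the inequality $|v-\clip_\Lambda v|\le|v|^2/\Lambda$ gives
\[
\|D_j-\clip_{4^j}D_j\|_p\le4^{-j}\|D_j\|_{2p}^2\le Cp\,2^{-j}.
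\]
Interpolation between $L^2$ and $L^\infty$ gives
\[
\|\clip_{4^j}D_j-\clip_{4^j}\Pi D_j\|_p\le2\cdot4^je^{-2^{j+1}/p}.
\]
Each of these three bounds sums over $j$ to a constant that depends only on $p$.
\end{proof}

\subsection{Step 2. Contextual Statistics}
Let $\mathcal A$ be the family of multisets of at most $n$ nonzero modes with total energy at most $b^2$. It has $M_{d,n}(b)\le K$ members and is closed under taking sub-multisets. For $A=\{k_1,\dots,k_l\}\in\mathcal A$ we have $l\le b^2$, and we define
\[
U_A(Y)=n^{-l/2}\sum_{j_1,\dots,j_l\text{ distinct}}\ \prod_{i=1}^l\phi_{k_i}(y_{j_i}),\qquad U_\emptyset=1 .
\]
These are the classical degenerate $U$-statistics~\cite{dynkin}. They are orthogonal, and
\[
\|U_A\|_2^2\ge n^{-l}\,n(n-1)\cdots(n-l+1)\ge l!/l^l\ge e^{-l}.
\]
Since $\Pi D_j$ is symmetric, it is a combination of the $K$ functions $\phi_k(x)U_A(Y)$ with $|k|\le a$ and $A\in\mathcal A$. Its coefficients have absolute value at most $Re^{b^2/2}$.

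For nonempty $B\in\mathcal A$, put $\phi_B=\prod_{k\in B}\phi_k$, so that $|\phi_B|\le2^{b^2/2}$. Summing over all $N$ tokens, define
\[
g_B=N^{-1/2}\sum_{j=1}^N\big(\phi_B(x_j)-\E\phi_B\big).
\]
The normalized sums over the context are then
\begin{equation}\label{eq:V}
V_B:=n^{-|B|/2}\sum_{j=1}^n\phi_B(y_j)=n^{-|B|/2}\big(\sqrt N\,g_B+N\,\E\phi_B-\phi_B(x)\big).
\end{equation}
The coefficients on the right are at most $2^{\mathrm{poly}}$ for every $N$, because $\E\phi_B=0$ when $|B|=1$.

M\"obius inversion over the set partitions of $\{1,\dots,l\}$, grouped by the block $I$ that contains $1$, gives
\begin{equation}\label{eq:rec}
U_A=\sum_{1\in I\subseteq\{1,\dots,l\}}(-1)^{|I|-1}(|I|-1)!\;V_{A_I}\,U_{A\setminus A_I},\qquad A_I=\{k_i:i\in I\}.
\end{equation}
After equal multisets $A_I$ are merged, this sum has at most $K$ terms, with coefficients at most $2^ll!$.

\begin{lemma}\label{lem:circuit}
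The following procedure can be carried out with Boolean circuits of size $\mathrm{poly}$.
\begin{enumerate}
\item From the first $\mathrm{poly}$ binary digits of its coordinates, each token computes dyadic numbers $\chi_B(x_j)$ for the nonempty $B\in\mathcal A$.
\item Each token receives the numbers $\tilde g_B=N^{-1/2}\sum_j\chi_B(x_j)$, truncated to $\mathrm{poly}$ digits.
\item From these and its own digits it computes a number that is within $1$ of $\widetilde G$, except with probability $4^{-Tp}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E g_B^2\le2^{b^2}$. By Chebyshev's inequality, all $|g_B|$ are at most $2^{\mathrm{poly}}$ except with probability $4^{-Tp}/2$.

On this event, \eqref{eq:V} and \eqref{eq:rec} compute $\widetilde G$ from the numbers $\phi_k(x)$, $\phi_B(x)$ and $g_B$ by $\mathrm{poly}$ additions, multiplications and clippings. Induction on $|A|\le b^2$ bounds all intermediate values by $2^{\mathrm{poly}}$. Each operation therefore enlarges an error smaller than $1$ by a factor of at most $2^{\mathrm{poly}}$. So there is $\ell=\mathrm{poly}$ such that inputs, constants and operations accurate to $2^{-\ell}$ give $\widetilde G$ within $1$.

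For any $\ell'=\mathrm{poly}$, the Taylor series of the cosine gives a circuit of size $\mathrm{poly}$ that reads $\mathrm{poly}$ digits of $x$ and returns a dyadic $\tilde\phi_B(x)$ within $2^{-\ell'}$ of $\phi_B(x)$. The same holds for $\phi_k$. The digits of a uniform token are independent fair bits. Hence $\E\tilde\phi_B$ is \emph{exactly} a dyadic number with $\mathrm{poly}$ digits, and the circuit can compute $\chi_B=\tilde\phi_B-\E\tilde\phi_B$. By independence of the tokens,
\[
\E(\tilde g_B-g_B)^2=\operatorname{Var}(\tilde\phi_B-\phi_B)\le4^{-\ell'},
\]
whatever $N$ is. For a suitable $\ell'=\mathrm{poly}$, all $|\tilde g_B-g_B|$ are at most $2^{-\ell-1}$ except with probability $4^{-Tp}/2$.
\end{proof}

\subsection{Step 3. A Single Block}
We store stacks and programs in real numbers, as in~\cite{ss}. Give each token $d$ input registers, $d$ output registers and a fixed number of work registers. One work register is called $u$, and $\bar u$ is its average over the tokens. For $\tau>0$ let $\mathrm{step}_\tau(t)=\relu(t/\tau+1)-\relu(t/\tau)$. For work registers $v,v'$ we allow the instructions
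\begin{gather*}
v\gets0,\qquad v\gets v',\qquad v\gets\mathrm{input}_i,\qquad\mathrm{output}_i\gets\min\{\max\{v,0\},1\},\\
v\gets(v+v')/2,\qquad v\gets2v-v',\qquad v\gets\mathrm{step}_\tau(v'-\tfrac12),\\
v\gets1-\relu(v+v'-1),\qquad v\gets\tfrac12+\sqrt N(\bar u-\tfrac12).
\end{gather*}
There are $I\le Cd$ instructions. All tokens run the same straight-line program.

\begin{lemma}\label{lem:machine}
Every program with $r-1$ instructions is executed exactly, on all of $[0,1]^{d\times N}$, by $r$ loops of a block with one head of size one and $m,q\le Cd$.
\end{lemma}
\begin{proof}
Take $W_Q=W_K=0$. The head writes $\bar u$ to a spare coordinate, which the feed-forward layer reads and resets to zero.

Number the instructions $0,\dots,I-1$, and let the program be $\iota_1,\iota_2,\dots$. The map $\mathcal L_1$ initializes a coordinate $\theta$ to $\sum_t2\iota_t(2I)^{-t}$, and flags $e_0,\dots,e_{I-1}$ to zero. Then $2I\theta\in[2\iota_1,2\iota_1+1]$. Let $\Delta_\iota$ be the trapezoid that equals $1$ on $[2\iota,2\iota+1]$ and vanishes outside $(2\iota-1,2\iota+2)$. Each loop performs
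\[
e_\iota\gets\Delta_\iota(2I\theta),\qquad\theta\gets2I\theta-\textstyle\sum_\iota2\iota\,\Delta_\iota(2I\theta),
\]
which takes $O(I)$ ReLU units. After $t\le r-1$ loops the flags indicate $\iota_t$.

The increment made by instruction $\iota$ is a linear combination of $O(1)$ units $\relu(\ell)$, with $\ell$ affine in the registers and $\bar u$. Replace each such unit by $\relu(\ell-\Gamma(1-e_\iota))$. Here $\Gamma$ bounds all these affine forms at all steps of the program on all inputs, and is finite by compactness. The new unit is unchanged when $e_\iota=1$ and vanishes when $e_\iota=0$. Thus loop $t+1$ executes exactly instruction $\iota_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First replace $\mathrm{step}_\tau(t)$ by the exact threshold $\mathbf 1[t\ge0]$. The instruction $v\gets(v+v')/2$ pushes a bit $v'$ onto the binary expansion of $v$. A threshold followed by $v\gets2v-v'$ pops a bit. The ReLU instruction is NAND. Keeping all wire values on two stacks, a straight-line program therefore evaluates a Boolean circuit with quadratic overhead. Pushing and popping also convert between reals in $[0,1)$ and their digits.

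To obtain $\tilde g_B$, build $u=\frac12+2^{-\ell''}\chi_B(x)$ by pushes, for a large enough $\ell''=\mathrm{poly}$. The averaging instruction returns $\frac12+2^{-\ell''}\tilde g_B$. Outside the exceptional event of Lemma~\ref{lem:circuit} this number lies in $(0,1)$, and we pop its digits. So the procedure of that lemma takes $\mathrm{poly}$ instructions for all $d$ output coordinates together.

We have $|\widetilde G|\le4^T/3$. Store the computed value $t$ as $y=\frac12+\frac12 4^{-T}t$ in an output register, and let $\mathcal L_2$ return $\eps(\E G+4^T(2y-1))$. Output registers always lie in $[0,1]$, so the exceptional event contributes only $C\eps$ to the $L^p$ error. By Lemmas~\ref{lem:lp} and~\ref{lem:circuit}, the total error is at most $C_p\eps$.

On each fixed input the program evaluates finitely many thresholds, and $\mathrm{step}_\tau$ agrees with all of them once $\tau$ is small. By dominated convergence, some $\tau>0$ increases the error by at most $\eps$. This choice affects the weights but not the number of loops. Lemma~\ref{lem:machine} completes the proof.
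\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}
Order the $\phi_k$ by energy and apply Gram--Schmidt in $L^2(\rho)$, obtaining $\phi_k^\rho$. Let $\mathcal V_\sigma$ be the span of the modes of energy at most $\sigma$. For a Lipschitz function $v$ of one token,
\[
\sum_k|k|^2\langle v,\phi_k^\rho\rangle_\rho^2=\int_0^\infty\operatorname{dist}_\rho(v,\mathcal V_\sigma)^2\,d\sigma
\le\kappa\int_0^\infty\operatorname{dist}(v,\mathcal V_\sigma)^2\,d\sigma
=\frac\kappa{\pi^2}\|\nabla v\|_2^2\le\kappa^2\|\nabla v\|_{L^2(\rho)}^2 .
\]
Applying this in each token and summing gives \eqref{eq:l2} in the new basis, with an extra factor $\kappa$.

The cosine coefficients of $\phi_k^\rho$ have squared sum at most $\kappa$. Step 2 therefore applies to $\Pi G-\E G$, with $\mathrm{poly}=(\kappa K)^C$. This function is a polynomial of degree at most $b^2$ in the subgaussian variables $g_B$, and its $L^4$ norm is at most some $\Lambda=2^{\mathrm{poly}}$. Clipping it at $\Lambda^2$ costs at most $1$ in $L^2$, and an exceptional event of probability $\Lambda^{-4}$ costs at most $C$.

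The only other change is that $\E\tilde\phi_B$ need not be dyadic. We round it to $\mathrm{poly}+\log_2N$ digits, which changes $\tilde g_B$ by at most $2^{-\mathrm{poly}}$. Step 3 then gives the stated bound. \qed

\section{Counting Symmetric Modes}\label{app:count}
Let $J(\sigma)$ be the number of modes of energy at most $\sigma$, and let $1=\lambda_1\le\lambda_2\le\cdots$ be the energies of the nonzero modes. For an integer $j\ge1$, the map $(k,i)\mapsto jk+(i,0,\dots,0)$ with $0\le i<j$ is injective. Hence
\begin{equation}\label{eq:growth}
J(4j^2\sigma)\ge jJ(\sigma)\quad(\sigma\ge1),\qquad\text{and so}\qquad\lambda_{i'}\le16(i'/i)^2\lambda_i\quad(i\le i').
\end{equation}

\begin{lemma}\label{lem:gibbs}
Let $Z(t)=\sum_ke^{-t|k|^2}$. For every $\sigma\ge1$ there is $t>0$ with $e^{t\sigma}Z(t)\le J(C\sigma)$.
\end{lemma}
\begin{proof}
If $\sigma\ge d/100$, take $t=d/\sigma$. Then $Z(t)\le(1+t^{-1/2})^d$. With $j=\lceil e+e\sqrt{\sigma/d}\,\rceil$ we get $e^{t\sigma}Z(t)\le j^d\le J(dj^2)$, and $dj^2\le C\sigma$.

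Otherwise take $e^{-t}=\sigma/d$. Then $Z(t)\le(1+2\sigma/d)^d\le e^{2\sigma}$. With $j=\lceil3\sigma\rceil\le4\sigma$ we get
\[
e^{t\sigma}Z(t)\le(d/\sigma)^{3\sigma/2}\le\big(d/(4\sigma)\big)^{3\sigma}\le\tbinom dj\le J(j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $b\ge1$, let $l$ be the largest integer with $l\le n$ and $l\lambda_l\le b^2$, and put $\sigma=b^2/l$. Then $J(\sigma)\ge l+1$ and, for an absolute constant $C_0\ge1$,
\[
\Big(1+\frac{J(\sigma)-1}l\Big)^l\le M_{d,n}(b)\le\Big(\frac{C_0J(C_0\sigma)}l\Big)^l .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\lambda_l\le\sigma$. For the lower bound, count the multisets of $l$ modes of energy at most $\sigma$, padded with zeros.

For the upper bound, split the nonzero elements of a multiset into a low part, made of the first $l$ nonzero modes, and a high part.

\emph{Low parts.} If $l=n$, there are at most $\binom{2l}l\le4^l$ of them. If $l<n$, maximality of $l$ and \eqref{eq:growth} give $\sigma<2\lambda_{l+1}\le128(l/i)^2\lambda_i$ for $i\le l$. The number of vectors $(n_i)$ with $\sum_{i\le l}n_i\lambda_i\le l\sigma$ is then at most
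\[
e^l\prod_{i\le l}\big(1-e^{-\lambda_i/\sigma}\big)^{-1}\le e^l\prod_{i\le l}\frac{2\sigma}{\lambda_i}\le(256e)^l\Big(\frac{l^l}{l!}\Big)^2\le C^l .
\]

\emph{High parts.} A high part has at most $l$ elements, because $l=n$ or $(l+1)\lambda_{l+1}>b^2$. By Lemma~\ref{lem:gibbs}, choose $t$ with $e^{2t\sigma}Z(t)\le J(C\sigma)$. Put $Z'=e^{t\sigma}Z(t)$, so that $Z'\ge J(\sigma)\ge l$.

Give mode $k$ the weight $w_k=le^{-t|k|^2}/(2Z')$, and give a multiset the product of the weights of its elements. Since $w_k\le1/2$ and $\sum w_k\le l/2$, all multisets together have weight $\prod_k(1-w_k)^{-1}\le e^l$. Each high part has weight at least
\[
\big(l/(2Z')\big)^le^{-tl\sigma}\ge\big(l/(2J(C\sigma))\big)^l .
\]
So there are at most $(2eJ(C\sigma)/l)^l$ high parts.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
A single mode with entries in $\{0,1\}$ gives the binomial lower bound. For the upper bound, the entries of all modes in a multiset sum to at most $b^2$. So the multiset is described by a word of $\lfloor b^2\rfloor$ symbols. Each symbol increments one coordinate of the current mode, does so in a new mode, or is blank.

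For fixed $d$ we have $J(\sigma)-1\asymp_d\sigma^{d/2}$ for $\sigma\ge1$, and $\lambda_i\asymp_di^{2/d}$. Put $Q=b^{2d/(d+2)}$. In Lemma~\ref{lem:count} we then have $l\asymp_d\min\{n,Q\}$ and $\sigma^{d/2}/l=(Q/l)^{(d+2)/2}$. Both of its bounds have logarithm of order $l\log(1+Q/l)\asymp_dn\log(1+Q/n)$.
\end{proof}

\section{Proofs for Theorem~\ref{thm:lower}}\label{app:lower}
We work on the torus $(\R^d/\Z^d)^n$, where $\Z$ denotes the integers. A Lipschitz function on it restricts to a function on the cube with the same Lipschitz bound. Fix $\alpha=1/20$ and $\beta=\alpha^2/8$.

\subsection{Symmetric Functions with Separated Spectra}
\begin{lemma}\label{lem:waves}
Given $d,n,b$, let $l$ be as in Lemma~\ref{lem:count}. There is $L\ge\max\{2^l,M_{d,n}(b)^{\beta/2}\}$ with the following property. For every $n'\ge l$ there are symmetric functions $\psi_1,\dots,\psi_L$ of $n'$ tokens, and pairwise orthogonal functions $\zeta_1,\dots,\zeta_L$, such that
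\[
|\psi_i|\equiv1,\qquad\|\nabla\psi_i\|_2\le Cb,\qquad\|\zeta_i\|_2\le1,\qquad\langle\psi_i,\zeta_i\rangle\ge\beta^2 .
\]
\end{lemma}
\begin{proof}
\emph{A code.} By \eqref{eq:growth} and Lemma~\ref{lem:count}, the nonzero modes of energy at most $Cb^2/l$ contain $l$ disjoint groups of a common size $\nu$, where $\nu\ge4^{1/\beta}$ and $\nu^l\ge M_{d,n}(b)$. Consider the sets $S$ that take one mode from each group. Any one of them shares at least $\beta l$ modes with at most $2^l\nu^{l-\beta l}$ of them. Greedy selection gives
\[
L\ge2^{-l}\nu^{\beta l}\ge\nu^{\beta l/2}\ge2^l
\]
sets whose pairwise intersections are smaller than $\beta l$.

\emph{The functions.} For each selected $S$, put
\[
H(y)=\frac\alpha{\sqrt{n'}}\sum_{k\in S}\pm\cos(2\pi k\cdot y),\qquad\psi_S(Y)=\prod_{j=1}^{n'}e^{\mathrm iH(y_j)} .
\]
Let $v=\|H\|_2^2=\alpha^2l/(2n')$, so that $v\le1/800$. For random signs the mean of $\|H\|_4^4$ is at most $12v^2$, and we fix signs that meet this bound. Then
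\[
\|\nabla\psi_S\|_2^2=n'\|\nabla H\|_2^2=2\pi^2\alpha^2\sum_{k\in S}|k|^2\le Cb^2 .
\]

\emph{Their spectra.} The squared moduli of the Fourier coefficients of $\psi_S$ form a probability distribution on $(\kappa_1,\dots,\kappa_{n'})\in(\Z^d)^{n'}$. Under it the $\kappa_j$ are independent, each with the law given by the squared Fourier coefficients of $e^{\mathrm iH}$. Let $T$ count the nonzero $\kappa_j$. Let $D_S$ count the $k\in S$ such that some $\kappa_j$ equals $k$ or $-k$.

Write $e^{\mathrm iH}=1+\mathrm iH+W$, so that $\|W\|_2^2\le\|H\|_4^4/4\le3v^2$. Projecting away the constant term gives
\[
\E T\ge n'\big(\sqrt v-\sqrt3\,v\big)^2\ge0.44\,\alpha^2l .
\]

The difference $T-D_S$ counts the nonzero samples outside $S\cup(-S)$, together with repeated hits of a class $\{k,-k\}$, $k\in S$. The first kind has expectation at most $3n'v^2\le\alpha^4l$.

For the second kind, let $w_k$ be the squared Fourier mass of $W$ on $\{k,-k\}$. This class has probability $p_k\le2v/l+2w_k$. If $w_k\le v/l$, its expected number of repeats is at most $(n'p_k)^2/2\le2\alpha^4$. Otherwise that number is at most $n'p_k\le4n'w_k$, and these bounds sum to at most $12n'v^2\le3\alpha^4l$. Altogether $\E(T-D_S)\le6\alpha^4l$, and hence
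\[
\E(4D_S-3T)\ge(0.44-24\alpha^2)\,\alpha^2l\ge2\beta l .
\]

Let $E_S$ be the set of frequency tuples with $4D_S-3T\ge\beta l$. Since $4D_S-3T\le T$, we get $\E[T\mathbf 1_{E_S}]\ge\beta l$. Also $T$ is binomial with mean at most $n'v$, so $\E T^2\le l^2$. By Cauchy--Schwarz, $\Pr(E_S)\ge\beta^2$.

The sets $E_S$ are pairwise disjoint. Indeed, a tuple in $E_S\cap E_{S'}$ has $T\ge\beta l$ and would force
\[
|S\cap S'|\ge D_S+D_{S'}-T\ge(T+\beta l)/2\ge\beta l .
\]
Let $\zeta_S$ be the Fourier projection of $\psi_S$ onto $E_S$. Then $\langle\psi_S,\zeta_S\rangle=\Pr(E_S)$, and the lemma follows.
\end{proof}

\subsection{From Average Slope to Lipschitz Continuity}
The next proof combines heat smoothing of bounded functions, in the manner of~\cite{ledoux,milman}, with a Rademacher average.

\begin{lemma}\label{lem:packing}
In the setting of Lemma~\ref{lem:waves}, let $\mathcal G$ be the class of real symmetric $b$-Lipschitz functions of $n'$ tokens with $|G|\le1/2$. It has a subset $\mathcal N$ with pairwise $L^1$ distances at least $c$ and $\log(2|\mathcal N|)\ge cL$.
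\end{lemma}
\begin{proof}
Let $B\ge1$ be an absolute constant with $\|\nabla\psi_i\|_2\le Bb$, and put $\eta=\beta^2/6$. For independent random signs $\xi_i$, define
\[
\psi=L^{-1/2}\sum_i\xi_i\psi_i,\qquad\zeta=L^{-1/2}\sum_i\xi_i\zeta_i .
\]
Then $\|\zeta\|_2\le1$, and averaging over the signs gives
\[
\E\langle\psi,\zeta\rangle\ge6\eta,\qquad\E\|\nabla\psi\|_2^2\le B^2b^2,\qquad\E\|\psi\|_4^4\le3 .
\]
Let $P_t$ be the heat semigroup on this torus. Set $\tilde\psi=P_t\clip_{1/\eta}\psi$ with $t=(\eta/(Bb))^2$. Then
\[
\|\psi-\tilde\psi\|_2\le\sqrt t\,\|\nabla\psi\|_2+\eta\|\psi\|_4^2 .
\]
The right side has expectation at most $3\eta$, so $\E|\langle\tilde\psi,\zeta\rangle|\ge3\eta$.

Gaussian integration by parts gives $|\nabla P_tg|\le\|g\|_\infty/\sqrt{2t}$ for bounded real $g$, in any dimension. Thus, for every choice of signs, the real and imaginary parts of $\eta^2\tilde\psi/(2B)$ lie in $\mathcal G$. Consequently
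\[
\E\sup_{G\in\mathcal G}|\langle G,\zeta\rangle|\ge c_1:=3\eta^3/(4B).
\]

Let $\mathcal N\subset\mathcal G$ be a maximal set with pairwise $L^1$ distances at least $c_1^2/4$. Differences of members of $\mathcal G$ are bounded by $1$, so $\mathcal N$ is a $(c_1/2)$-net in $L^2$. For fixed $G\in\mathcal G$, Bessel's inequality gives $\sum_i|\langle G,\zeta_i\rangle|^2\le1$. Hence $\langle G,\zeta\rangle$ is subgaussian with variance parameter $C/L$. The maximal inequality for subgaussian variables yields
\[
c_1/2\le\E\max_{G\in\mathcal N}|\langle G,\zeta\rangle|\le C\sqrt{\log(2|\mathcal N|)/L}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds for Transformers}
We use two published facts.
\begin{itemize}
\item[(F1)] A classifier with $P$ real parameters, evaluated by at most $t$ arithmetic operations, exponentials and comparisons, has VC dimension $O(P^2t^2)$ (\cite{km}; \cite[Theorem~8.14]{ab}).
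\item[(F2)] For a class of $[0,1]$-valued functions of pseudo-dimension $V$ and any probability measure, a $\delta$-separated set in $L^1$ has at most $e(V+1)(2e/\delta)^V$ members~\cite{haussler}.
\end{itemize}
Regard a Transformer as a real function of $(X,i,j)$. By (F1), the untied Transformers of Theorem~\ref{thm:lower} have pseudo-dimension at most $(rwN)^C$ at length $N$. Clipping their outputs does not increase it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
One of the two factors of $K$ is at least $\sqrt K$.

Suppose first that it is $M_{d,N-1}(b)$. Apply Lemmas~\ref{lem:waves} and~\ref{lem:packing} with $n=n'=N-1$, so that $L\ge K^{\beta/4}$. To each $G\in\mathcal N$ assign the target whose entries in column $j$ all equal $\eps G$, evaluated on the other $N-1$ tokens. Its token modulus is zero. Its contextual modulus is at most $\eps\min\{b\delta,1\}$, which is at most $\omega_2(\delta)$ by concavity and monotonicity.

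If instead the factor is $M_{d,1}(a)$, apply the lemmas with $n=n'=1$ and with $a$ in place of $b$. Use the targets whose entries in column $j$ equal $\eps G(x_j)$. This proves part 1.

For part 2, take the approximation error to be one third of the separation, and clip the approximants at $\eps/2$. They remain $c\eps$-separated. By (F2), their pseudo-dimension $V$ satisfies $C(V+1)\ge\log(2|\mathcal N|)\ge cL$. Hence $(rwN)^C\ge L\ge K^{\beta/4}$.

For part 3, in the first case take $n'=l$ in place of $N-1$. The sequence length is then $l+1\le\min\{N,\log_2(2L)\}$. In the second case use length $2$. Part 2's argument gives $(rw\log_2(2L))^C\ge L$, and therefore $(2rw)^C\ge L\ge K^{\beta/4}$ after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For parts 1 and 2, take $a=b=C_p/\eps$ in Theorem~\ref{thm:upper} and $a=b=c/\eps$ in part 3 of Theorem~\ref{thm:lower}, with $w\le Cd$. Since $M_{d,N-1}(b)\le K\le M_{d,N-1}(b)^2$, Proposition~\ref{prop:count} gives both estimates. For small $\eps$, the term $\log(2w)$ is negligible against $\log K$.

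For part 3, Proposition~\ref{prop:count} gives $\sup_N\log K_{d,N}(b,b)\asymp_db^{2d/(d+2)}$. Take $a=b$ to be a small multiple of $(\log r)^{1/2+1/d}$ for the upper bound, and a large multiple for the lower bound. By concavity, a constant factor in the argument of $\omega$ changes its value by at most a constant factor.

The lower bounds were proved for untied models, and the upper bounds use tied ones. So the statements hold for all three model classes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
Let $n=N-1$. Choose $2n$ points of $[0,1]^d$ at mutual distances at least $(2n)^{-1/2}$, and arrange them in $n$ pairs. A binary word selects a context by taking one point from each pair. By the Gilbert--Varshamov bound, there are $e^{n/8}$ words at mutual Hamming distances at least $n/4$. Under every permutation of their tokens, two of the resulting contexts are at Euclidean distance at least $8^{-1/2}>1/3$.

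Any labeling of these contexts by $\pm1/6$ is thus $1$-Lipschitz on the union of their orbits. McShane's formula extends it to a symmetric $1$-Lipschitz function, which defines a target with $\tok_f=0$ and $\cont_f(\delta)\le\delta$. Approximants with uniform error below $1/6$ must shatter these contexts, and (F1) completes the proof.
\end{proof}

\end{document}
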